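\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\res}{\overline{\eta}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}

\title{Quantum path finding with sublinear query complexity in undirected graphs with a short path or low effective resistance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When quantum backtracking finds a marked vertex in a tree, it also finds the path from the root. In a graph with cycles, quantum walks still find the vertex, but they lose the path. Earlier path-finding algorithms based on electric flows need assumptions that limit the competing routes. We remove these assumptions. Consider any undirected graph of size at most $T$, explored through a local oracle (for bounded degree, the adjacency list). If some marked vertex is within distance $n$ of the root, we output a path to a marked vertex, not necessarily a short one, using $\OO(T^{2/3}n^{4/3})$ queries. For an $N$-vertex graph given by its adjacency matrix the bound is $\OO(N^{5/4}n)$, which improves on the $\OO(N^{3/2})$ bound of D\"urr, Heiligman, H{\o}yer and Mhalla whenever $n=o(N^{1/4})$.

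A second algorithm needs no short path. It steers a classical random walk by quantum estimates of the electric potential. It uses $\Ot(T^{11/12}\eta^{3/4})$ queries if the effective resistance from the root to the marked set is at most $\eta$, and $\Ot((T\eta_{\max})^{5/6})$ queries if that resistance is at most $\eta_{\max}$ from every vertex. When every vertex is within distance $n$ of the root, the two algorithms combine to give $\Ot(T^{9/14}n^{17/14})$ queries.
\end{abstract}

\section{Introduction}

We give quantum algorithms that output a path from a root to a marked vertex in an undirected graph of unknown structure. Such graphs arise whenever a search proceeds by reversible moves. The vertices might be the positions of a puzzle, the words of a rewriting system, or the solutions of a constraint satisfaction problem under changes of one variable. Often the target is known in advance, and the sequence of moves is the whole answer.

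In a backtracking tree, a vertex records the choices that lead to it, so finding the vertex and finding the path are the same task. Montanaro \cite{Mon} gave a quantum speedup for this task, and Jarret and Wan \cite{JW} showed that it can be made to scale with effective resistance. They asked how far their method extends to graphs of unknown structure, and in particular what replaces their bound on the number of sampling steps. For finding a marked \emph{vertex}, the extension is now known \cite{AGJ,Pid}. A quantum walk on a general graph, however, does not retain its history. This is a real obstacle: in welded trees, finding a path to the exit is exponentially harder than finding the exit \cite{Weld}.

Suppose that a graph of bounded degree and size $T$ has a marked vertex at distance $\mathrm{polylog}(T)$ from the root. A marked vertex can then be found with $\Ot(\sqrt T)$ queries, where $\Ot$ hides factors polylogarithmic in $T$. To our knowledge, no bound of the form $T^{1-\Omega(1)}$ was known for finding a path to one. We prove the bound $\Ot(T^{2/3})$.

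Our first algorithm repeatedly samples an edge with a quantum walk and contracts it. While the effective resistance is large, each sample has a good chance of lying on a shortest path, so the resistance cannot stay large for long. Once it is small, a classical random walk reaches a marked vertex quickly, and that walk remembers its route. Our second algorithm accelerates this classical walk. It proposes long stretches of the walk and accepts each with probability proportional to its drop in electric potential.

\subsection{Previous work}

The following results are quoted for comparison and are not used in our proofs. The first builds on the detection algorithm of Belovs \cite{Bel}.

\begin{thm}[\cite{AGJ,Pid}]
In a graph of size at most $T$ with effective resistance at most $\eta$ between the root and the marked set, a marked vertex can be found with $\Ot(\sqrt{T\eta})$ quantum walk steps.
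\end{thm}

The general method for finding a path is to build a spanning forest.

\begin{thm}[\cite{DHHM}]\label{thm:dhhm}
A path between two connected vertices of an $N$-vertex undirected graph can be found with $\OO(N)$ adjacency list queries, or with $\OO(N^{3/2})$ adjacency matrix queries.
\end{thm}

For bounded degree, the first of these bounds is no better than breadth-first search. Better bounds are known when competing routes are restricted.

\begin{thm}[\cite{JKP,WP}]
A path between two given vertices can be found with $\Ot(Nn^{1+o(1)})$ adjacency matrix queries if it is unique and has length $n$, and with $\Ot(Nn^{3/2})$ such queries if the \emph{longest} path between them has length $n$. A shortest path, of length $n$, can be found with $\Ot(n\sqrt T)$ quantum walk steps if loop-erased random walk returns it with probability greater than $0.537$.
\end{thm}

For constant $n$, the subgraph-finding algorithm of Ref.~\cite{CGP} needs no such restriction, but its exponent of $N$ tends to $3/2$ exponentially fast in $n$.

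Several of our ingredients come from earlier work. Sampling from the electric flow appears in Refs.~\cite{AP,JW,JKP,Pid}. Jeffery, Kimmel and Piedrafita \cite[Section~4.3]{JKP} consider contracting the sampled edges, and point out that the samples may be wasted on many different paths. Our observation is that this outcome lowers the resistance, which a classical walk can exploit. Weso{\l}owski and Piddock \cite[Lemma~7]{WP} bound the probability that an exact flow sample lies on a given path. Our Lemma~\ref{lem:sample} is a version of their bound that does not require the flow state to be prepared accurately. Lemma~\ref{lem:estimate} adapts effective resistance estimation \cite{ARZ,IJ,JW}. Lemma~\ref{lem:tests} is a variant of the speedup for decision trees with predictable answers \cite{BT,LL}.

\subsection{Main results}

Let $G$ be an undirected graph with root $r$, in the oracle model of subsection~\ref{sec:setting}. We assume throughout that the component of $r$ contains a marked vertex and has size (sum of degrees) at most $T$. The bounds named in each statement are given to the algorithm. To \emph{find a path} means to output, with probability at least $2/3$, a path from $r$ to some marked vertex.

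\begin{thm}\label{thm:short}
If some marked vertex is within distance $n$ of $r$, then a quantum algorithm finds a path using $\OO(T^{2/3}n^{4/3})$ queries.
\end{thm}

\begin{thm}\label{thm:matrix}
Let an undirected graph on $N$ vertices be given by its adjacency matrix, and let $s,t$ be vertices at distance at most $n$. A quantum algorithm outputs an $s$--$t$ path with probability at least $2/3$ using $\OO(N^{5/4}n)$ queries.
\end{thm}

Write $\res(v)$ for the effective resistance between a vertex $v$ of the root's component and the marked set. This can be small when the distance is large. In a three-dimensional grid, distances reach order $T^{1/3}$ while all resistances are $\OO(1)$.

\begin{thm}\label{thm:res}
If $\res(r)\le\eta$, then a quantum algorithm finds a path using $\Ot(T^{11/12}\eta^{3/4})$ queries. If also $\res(v)\le\eta_{\max}$ for every $v$, then $\Ot(T^{5/6}\eta^{2/3}\eta_{\max}^{1/6})$ queries suffice.
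\end{thm}

In backtracking, the depth of the whole search space is usually bounded. Under that assumption the two algorithms together do better than either alone.

\begin{cor}\label{cor:depth}
If every vertex of the root's component is within distance $n$ of $r$, then a quantum algorithm finds a path using $\Ot(T^{9/14}n^{17/14})$ queries.
\end{cor}

A complete binary tree with one marked leaf shows that $\Omega(T)$ classical queries and $\Omega(\sqrt T)$ quantum queries are necessary, even when $n$, $\eta$ and $\eta_{\max}$ are $\OO(\log T)$. Thus the speedups are polynomial, but we do not prove that the exponents are optimal. We bound queries only, and the returned path may be much longer than a shortest one.

\section{Preliminaries}

\subsection{Setting}\label{sec:setting}

A vertex $v$ has $d_v$ \emph{ports} $(v,1),\dots,(v,d_v)$. An involution $h$ pairs ports into edges. We allow loops, parallel edges, and unused ports $p$ with $h(p)=p$. We are given:
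\begin{enumerate}
\item the root $r$, which we may assume is unmarked;
\item an upper bound $T$ on the number of ports in the component of $r$;
\item an oracle for $h$;
\item an oracle that returns $d_v$ and tells whether $v$ is marked.
\end{enumerate}
For a simple graph of bounded degree, $h$ and $d_v$ can be computed with $\OO(1)$ adjacency list queries. Except in Section~\ref{sec:matrix}, we identify $G$ with the component of $r$.

For a known set $F$ of edges, let $G/F$ be the graph in which each component of $F$ is merged into one vertex. All ports are kept, and a merged vertex is marked if one of its members is. Given a table of the merged vertices, a query to $G/F$ costs $\OO(1)$ queries to $G$. The table is read in superposition, which costs no queries. Any path from the root to a marked vertex of $G/F$ extends, by edges of $F$, to such a path in $G$.

\subsection{Notation}

\begin{itemize}
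\item $\M$ is the set of marked vertices, and $x_+=\max(x,0)$.
\item Matrices are indexed by the unmarked vertices, and $e_v$ is the indicator vector of $v$. Vectors are extended by zero on $\M$. For a port $p$ at $u$, we write $a(p)$ for $a(u)$.
\item $D$ is the diagonal matrix of the $d_u$, and $A(u,v)$ counts the ports $p$ at $u$ with $h(p)$ at $v$. The Laplacian $\Lap=D-A$ is positive definite, since $a^{\mathsf T}\Lap a=\frac12\sum_p(a(p)-a(h(p)))^2$.
\item $\res(v)=\Lap^{-1}(v,v)$ for $v\notin\M$, and $\res(v)=0$ for $v\in\M$. We put $\res=\res(r)$.
\item A \emph{unit flow} is a function $\theta$ on ports with $\theta(h(p))=-\theta(p)$, whose sum over the ports of an unmarked vertex is $1$ at $r$ and $0$ elsewhere.
\end{itemize}

We use three standard facts about electric networks \cite[Chapter~2]{LP}.
\begin{enumerate}
\item[(E1)] The voltage $\phi=\Lap^{-1}e_r$ satisfies $0\le\phi\le\phi(r)=\res$, and $\theta^*(p)=\phi(p)-\phi(h(p))$ is a unit flow.
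\item[(E2)] The walk from $r$ that follows uniformly random ports visits $u$ an expected $d_u\phi(u)$ times before reaching $\M$. Its expected length is therefore at most $T\res$.
\item[(E3)] $\res(v)$ is the least energy of a flow of one unit from $v$ to $\M$. Hence it is at most the distance from $v$ to $\M$, and it does not increase when edges are added or contracted. Also $\res\ge1/d_r\ge1/T$.
\end{enumerate}
The corresponding statements hold when edges have arbitrary conductances.

\subsection{Amplitude amplification and estimation}

\begin{thm}[\cite{BBHT,BHMT}]\label{thm:aa}
If a circuit accepts with probability at least $p$, then amplitude amplification produces an accepting outcome with probability at least $1/2$, using the circuit and its inverse $\OO(p^{-1/2})$ times. For any circuit, $k$ iterations multiply the accepting part of its state by a scalar of modulus at most $2k+1$. If an unknown number $b\ge1$ of $d$ items are solutions, then a uniformly random solution can be found with $\OO(\sqrt{d/b})$ expected queries.
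\end{thm}

Repeated phase estimation, followed by amplitude estimation, gives the next statement.

\begin{thm}[\cite{BHMT,MNRS}]\label{thm:ae}
Let every nonzero eigenphase of a unitary $U$ have modulus at least $\gamma$, and let $\Pi$ project onto its $1$-eigenspace. For a known state $\ket y$, one can estimate $\bra y\Pi\ket y$ to within $\epsilon$, with failure probability $\delta$, using $\OO(\log(2/\epsilon)\log(2/\delta)/(\gamma\epsilon))$ controlled applications of $U^{\pm1}$.
\end{thm}

\subsection{Diffusion operators}\label{sec:diffusion}

Our walks are of the type used in Refs.~\cite{Bel,JW,Sze}. The Hilbert space has one basis state for each port, together with some \emph{open} basis states. Each open state $\ket o$ is attached to an unmarked vertex and has a weight $w_o>0$. For unmarked $u$, define
\[
\ket{\psi_u}=\sum_{p\text{ at }u}\ket p+\sum_{o\text{ at }u}\sqrt{w_o/2}\,\ket o .
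\]
These vectors have disjoint supports. Let $R_A$ act as $-1$ on their span and as $+1$ on its orthogonal complement. Let
\[
R_B\ket p=-\ket{h(p)},\qquad R_B\ket o=\ket o .
\]
A step of the walk is $R_BR_A$. For the weights used below it costs $\OO(1)$ queries, because $R_A$ acts separately at each vertex and $h$ is an involution. We write $U(\eta)$ for the walk with a single open state $\ket0$, attached to $r$ with weight $1/\eta$.

\section{Algorithms}\label{sec:algs}

The first algorithm drives the effective resistance below a chosen value $\eta\in[1/T,n^2]$. It does not need to estimate the resistance.

\begin{alg}[Contract]\label{alg:contract}
Start with $F=\emptyset$ and put $K=\lceil4\sqrt{1+2T\eta}\,\rceil$. Repeat the following $\lceil160n^2/\eta\rceil$ times, stopping early if the root of $G/F$ becomes marked, and return $F$.
\begin{enumerate}
\item Choose $k\in\{0,\dots,K-1\}$ uniformly.
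\item Prepare $U(\eta)^k\ket0$ on the graph $G/F$ and measure it in the standard basis.
\item If the outcome is a port $p$ with $h(p)\ne p$, add the edge $\{p,h(p)\}$ to $F$.
\end{enumerate}
\end{alg}

The second algorithm starts from a bound $\eta\ge\res$, and from a bound $\eta_{\max}\ge\max_v\res(v)$ that may be infinite. By decreasing $\eta$ if necessary, we may assume $1/T\le\eta\le\min(T,\eta_{\max})$. Define
\begin{equation}\label{eq:params}
H=T\eta,\qquad \lambda=\frac1{100H},\qquad \rho=\min\{\eta_{\max},20\sqrt H\},\qquad S=\sqrt{T\rho}.
\end{equation}
Note that $\rho\ge\eta$. Here $H$ bounds the expected length of the plain random walk, and $S$ will be the cost of a rough estimate of the potential. If $H<S$, we run the plain walk for $\lceil10H\rceil$ steps. Otherwise let $\beta=2^b$ be the largest power of two not exceeding $(H/S)^{1/3}$, and let $\tau=\lceil H/\beta^2\rceil$. Then
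\begin{equation}\label{eq:balance}
S\beta\le\tau\le2H,\qquad \beta\tau=\OO(H^{2/3}S^{1/3}).
\end{equation}

The \emph{leaky walk} moves from an unmarked vertex to an extra state $\dagger$ with probability $\lambda/(1+\lambda)$, and otherwise follows a uniformly random port. The marked vertices and $\dagger$ are absorbing. Its potential is
\[
\Phi=\eta^{-1}\Lap_\lambda^{-1}e_r,\qquad \Lap_\lambda=\Lap+\lambda D,
\]
with $\Phi=0$ at absorbing states. The matrix $\Lap_\lambda$ is the Laplacian obtained by joining each unmarked $u$ to a marked vertex $\dagger$ with conductance $\lambda d_u$. Hence $0\le\Phi\le1$ by (E1) and (E3).

\begin{alg}[Guided descent]\label{alg:descent}\leavevmode
\begin{enumerate}
\item Choose $k\in\{0,\dots,\tau-1\}$ uniformly. Run the leaky walk from $r$ for $k$ steps, and call its endpoint $Z_0$.
\item For $t=1,2,\dots$, while $Z_{t-1}$ is not absorbing:
\begin{enumerate}
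\item Let $Y_t$ be the endpoint of a $\tau$-step leaky walk from $Z_{t-1}$, driven by a fresh random seed $\omega_t$. Choose $x_t\in[0,1]$ uniformly.
\item Put $\Delta_t=\Phi(Z_{t-1})-\Phi(Y_t)$. If $\Delta_t>x_t$, accept the walk and set $Z_t=Y_t$. Otherwise set $Z_t=Z_{t-1}$.
\end{enumerate}
\item If the last state lies in $\M$, join the initial walk and the accepted walks, erase loops, and return the result.
\end{enumerate}
\end{alg}

We will see that there are $\OO(\beta^2)$ proposals in expectation. Generating all of them could cost as much as the plain walk. Subsection~\ref{sec:alg2} shows how to skip most of the rejected ones by quantum search.

\section{Analysis}

Subsections \ref{sec:sample} and \ref{sec:alg1} treat Algorithm~\ref{alg:contract}. Subsection~\ref{sec:estimate} shows how to estimate $\Phi$, and subsection~\ref{sec:alg2} uses these estimates to implement Algorithm~\ref{alg:descent}.

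\subsection{Sampling an edge of a shortest path}\label{sec:sample}

Every path to a marked vertex gives a conserved quantity of the walk. Any amplitude that leaves $\ket0$ must therefore be compensated on that path.

\begin{lemma}\label{lem:sample}
Suppose $\res\ge\eta$, and let $\mathcal P$ be a shortest path from $r$ to $\M$, with $\ell$ edges. Let $K\ge4\sqrt{1+2T\eta}$, and let $k$ be uniform in $\{0,\dots,K-1\}$. Measuring $U(\eta)^k\ket0$ returns a port of $\mathcal P$ with probability at least $\eta/(16\ell)$.
\end{lemma}

\begin{proof}
Write $U=U(\eta)$ and $a_k=\bra0U^k\ket0$, which is real. For a unit flow $\theta$, put
\[
\ket{z_\theta}=\sqrt{2\eta}\,\ket0-\sum_p\theta(p)\ket p .
\]
This vector is orthogonal to every $\ket{\psi_u}$ and is fixed by $R_B$. It is therefore fixed by $U$, and $\bra{z_\theta}U^k\ket0=\sqrt{2\eta}$ for all $k$. Equivalently,
\[
\sum_p\theta(p)\bra pU^k\ket0=-\sqrt{2\eta}\,(1-a_k).
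\]
Take $\theta$ to be the flow along $\mathcal P$, which is $\pm1$ on $2\ell$ ports and zero elsewhere. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:onpath}
\sum_{p\in\mathcal P}|\bra pU^k\ket0|^2\ge\frac{\eta}{\ell}(1-a_k)^2 .
\end{equation}

It remains to bound the average of $a_k$. Let $\ket\xi=\sum_u\phi(u)\ket{\psi_u}$. By (E1),
\[
\ket\xi=\frac{\res}{\sqrt{2\eta}}\ket0+\sum_p\phi(p)\ket p,\qquad
\|\xi\|\le\res\sqrt{\frac{1+2T\eta}{2\eta}} .
\]
Since $R_A\ket\xi=-\ket\xi$,
\[
(I-U)\ket\xi=(I+R_B)\ket\xi=\frac{2\res}{\sqrt{2\eta}}\ket0+\sum_p\theta^*(p)\ket p .
\]
Adding $\ket{z_{\theta^*}}$ cancels the ports, so
\[
\ket0=\frac{\sqrt{2\eta}}{2(\eta+\res)}\Bigl(\ket{z_{\theta^*}}+(I-U)\ket\xi\Bigr).
\]
Apply $\bra0U^k$ and average over $k$. The second term telescopes, which gives
\[
\frac1K\sum_{k<K}a_k\le\frac{\eta}{\eta+\res}+\frac{\sqrt{2\eta}}{2(\eta+\res)}\cdot\frac{2\|\xi\|}{K}
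\le\frac12+\frac{\sqrt{1+2T\eta}}{K}\le\frac34 .
\]
By convexity, the average of $(1-a_k)^2$ is at least $1/16$. Now use Eq.~\eqref{eq:onpath}.
\end{proof}

\subsection{Algorithm~\ref{alg:contract}}\label{sec:alg1}

The next lemma plays the role that the bound on the number of sampling steps plays in Ref.~\cite{JW}.

\begin{lemma}\label{lem:contract}
Suppose some marked vertex is within distance $n$ of $r$, and let $1/T\le\eta\le n^2$. Algorithm~\ref{alg:contract} uses $\OO(n^2\sqrt{T/\eta})$ queries. With probability at least $9/10$, the effective resistance from the root to the marked set in $G/F$ is less than $\eta$.
\end{lemma}

\begin{proof}
There are $\OO(n^2/\eta)$ rounds, each of cost $\OO(\sqrt{T\eta})$. Call a round \emph{active} if it starts with resistance at least $\eta$. Contraction increases neither the resistance nor the distance from the root to the marked set. Contracting an edge of a shortest path lowers that distance by one. By Lemma~\ref{lem:sample}, applied to the current graph, an active round at distance $\ell$ does so with conditional probability at least $\eta/(16\ell)$. The expected number of active rounds is thus at most
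\[
\sum_{\ell=1}^n\frac{16\ell}{\eta}\le\frac{16n^2}{\eta}.
\]
If the final resistance is at least $\eta$, then all $\lceil160n^2/\eta\rceil$ rounds were active. By Markov's inequality, this has probability at most $1/10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
Run Algorithm~\ref{alg:contract} with $\eta=n^{4/3}T^{-1/3}$. Then run the plain random walk on $G/F$ for $\lceil10T\eta\rceil$ steps, recording its edges. If the resistance of $G/F$ is below $\eta$, the walk reaches a marked vertex with probability at least $9/10$, by (E2). Its edges together with $F$ then contain the required path. The number of queries is
\[
\OO\bigl(n^2\sqrt{T/\eta}+T\eta\bigr)=\OO(T^{2/3}n^{4/3}).\qedhere
\]
\end{proof}

\subsection{Complexity of estimating $\Phi$}\label{sec:estimate}

For the rest of this section, the parameters are those of Eq.~\eqref{eq:params}. The leak serves two purposes. It bounds the resistance at every vertex, and it gives the quantum walk a spectral gap.

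\begin{lemma}\label{lem:green}
For every unmarked $v$, we have $\Lap_\lambda^{-1}(v,v)\le\rho$.
\end{lemma}

\begin{proof}
This entry is the resistance from $v$ to $\M\cup\{\dagger\}$, so it is at most $\res(v)\le\eta_{\max}$. Now let $k=\lceil\lambda^{-1/2}\rceil$, and follow a shortest path from $v$ to $\M$. If it has fewer than $k$ edges, the resistance is at most $k-1$. Otherwise send one unit along the path, diverting $1/k$ to $\dagger$ at each of its first $k$ vertices. This flow has energy at most $k-1+1/(\lambda k)$. In both cases the resistance is at most $2/\sqrt\lambda=20\sqrt H$.
\end{proof}

\begin{lemma}\label{lem:estimate}
Given $v$ and $0<\epsilon,\delta<1$, one can estimate $\Phi(v)$ to within $\epsilon$, with failure probability $\delta$, using $(S/\epsilon)\,\mathrm{polylog}(T/(\epsilon\delta))$ queries.
\end{lemma}

\begin{proof}
We may assume that $v$ is not absorbing. Use the walk of subsection~\ref{sec:diffusion} with the following open states: $\ket0$ at $r$ with weight $1/\eta$, $\ket1$ at $v$ with weight $1/\rho$, and one further state at every unmarked $u$ with weight $\lambda d_u$. Let $W$ be the matrix with columns $e_r/\sqrt\eta$ and $e_v/\sqrt\rho$. Let $\Lambda=(I+R_B)/2$, and let $\mathcal A$ be the span of the $\ket{\psi_u}$. For $\ket\xi=\sum_ua(u)\ket{\psi_u}$ with $a$ real,
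\begin{equation}\label{eq:gram}
\|\Lambda\xi\|^2=\tfrac12a^{\mathsf T}(\Lap_\lambda+WW^{\mathsf T})a\ge\tfrac\lambda2a^{\mathsf T}Da,
\qquad \|(I-\Lambda)\xi\|^2\le a^{\mathsf T}Da .
\end{equation}
Thus every principal angle $\vartheta$ between $\mathcal A$ and $\ker\Lambda$ satisfies $\sin^2\vartheta\ge\lambda/3$. The operators $R_A$ and $R_B$ are the reflections that negate these two subspaces. By Jordan's lemma on a product of two reflections \cite{Sze}, every nonzero eigenphase of $R_BR_A$ has modulus at least $\sqrt\lambda$. Since the two subspaces intersect trivially, the $1$-eigenspace is $\mathcal A^\perp\cap\operatorname{im}\Lambda$.

Let $J$ be the matrix with columns $\Lambda\ket{\psi_u}$. The projector onto the $1$-eigenspace is then $\Pi=\Lambda-J(J^{\mathsf T}J)^{-1}J^{\mathsf T}$. By Eq.~\eqref{eq:gram}, $J^{\mathsf T}J=\frac12(\Lap_\lambda+WW^{\mathsf T})$. Rows $0$ and $1$ of $J$ form the matrix $W^{\mathsf T}/\sqrt2$. By the Woodbury identity, the block of $\Pi$ on $\ket0,\ket1$ is therefore
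\[
I-W^{\mathsf T}(\Lap_\lambda+WW^{\mathsf T})^{-1}W=(I+\Gamma)^{-1},\qquad
\Gamma=W^{\mathsf T}\Lap_\lambda^{-1}W .
\]
The matrix $\Gamma$ is positive semidefinite. Its diagonal entries are at most $1$, by $\res\le\eta$ and Lemma~\ref{lem:green}. Hence the block has eigenvalues in $[1/3,1]$.

Apply Theorem~\ref{thm:ae} to $\ket0$, $\ket1$ and $(\ket0+\ket1)/\sqrt2$, with a small error $\epsilon'$. This determines the real symmetric block, and therefore $\Gamma$, to within $\OO(\epsilon')$. Since $\Phi(v)=\sqrt{\rho/\eta}\,\Gamma_{01}$, it suffices to take $\epsilon'$ to be a small constant times $\epsilon\sqrt{\eta/\rho}$. Up to logarithmic factors, the cost is $1/(\epsilon'\sqrt\lambda)=\OO(S/\epsilon)$.
\end{proof}

\subsection{Algorithm~\ref{alg:descent}}\label{sec:alg2}

We first record the properties of the random process. The proof is in Appendix~\ref{app:steps}.

\begin{lemma}\label{lem:steps}
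In Algorithm~\ref{alg:descent}, the expected number of iterations is at most $2\beta^2$, the probability of ending at $\dagger$ is at most $1/25$, and $\E\sum_t(\Delta_t)_+^2\le1$.
\end{lemma}

The last inequality says that large drops are rare. A proposal with a large threshold $x_t$ can therefore be rejected provisionally and checked later, in a batch.

To make this precise, consider a classical procedure that makes \emph{calls} and \emph{tests}. A call runs a quantum subroutine of known query cost and returns a classical output. A test has a type $j\in\{1,\dots,b\}$ and is positive, negative or borderline. A fixed circuit with $c\ge1$ queries, given the description of a test, accepts positive tests and rejects negative ones. A run of the procedure, complete or partial, is \emph{valid} if every call meets its specification, every positive test is answered yes, and every negative test is answered no. For a run, let $q$ be the total cost of its calls, $m_j$ its number of tests of type $j$, and $y_j$ the number of these that are answered yes. We prove the following in Appendix~\ref{app:tests}.

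\begin{lemma}\label{lem:tests}
Let $s_1,\dots,s_b\ge1$ and $C\ge2$ be given. Suppose that the calls and the circuit err with probability at most a sufficiently small inverse polynomial in $C$, and that every valid run satisfies
\begin{equation}\label{eq:budget}
q+c\sum_{j=1}^b\Bigl(\frac{m_j}{s_j}+(y_j+1)s_j\Bigr)\le C .
\end{equation}
Then a quantum algorithm outputs a complete valid run with probability at least $99/100$. It makes at most $(b+1)\,C\,\mathrm{polylog}(C)$ queries, whether or not Eq.~\eqref{eq:budget} holds.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:res}]
We show that a path is found with probability at least $4/5$ using
\begin{equation}\label{eq:final}
\Ot(H^{2/3}S^{1/3})=\Ot(T^{5/6}\eta^{2/3}\rho^{1/6})
\end{equation}
queries. The two claims follow from $\rho\le20\sqrt{T\eta}$ and $\rho\le\eta_{\max}$. If $H<S$, the plain walk achieves Eq.~\eqref{eq:final} by (E2). Assume from now on that $H\ge S$.

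\emph{The procedure.} Fix the randomness of Algorithm~\ref{alg:descent}, including all $\omega_t$ and $x_t$. The initial walk is a call. Iteration $t$ is carried out as follows.
\begin{enumerate}
\item If $x_t\in(2^{-j},2^{1-j}]$ with $1\le j\le b$, make a test of type $j$. It is positive if $\Delta_t\ge2^{-j}$ and negative if $\Delta_t\le2^{-j-1}$. On the answer no, reject the proposal.
\item On the answer yes, or if $x_t\le1/\beta$, generate the proposed walk explicitly. Estimate $\Delta_t$ to within $2^{-i}$ for $i=1,2,\dots$, until the estimate differs from $x_t$ by more than $2^{-i}$. Accept if the estimate exceeds $x_t$, and reject otherwise. The walk and each estimate are separate calls.
\end{enumerate}
In a valid run, every decision agrees exactly with the rule $\Delta_t>x_t$. All valid runs therefore follow the trajectory of Algorithm~\ref{alg:descent}.

A test is described by $(Z_{t-1},\omega_t,j)$. Its circuit computes $Y_t$ reversibly and estimates $\Delta_t$ to within $2^{-j-3}$ by Lemma~\ref{lem:estimate}. By Eq.~\eqref{eq:balance}, we may take $c=\Ot(\tau+S\beta)=\Ot(\tau)$. All error probabilities can be made inverse polynomial in $T$, with any fixed exponent, at polylogarithmic cost.

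\emph{The tests.} The threshold $x_t$ is independent of $\Delta_t$ and of the event that iteration $t$ takes place. Let $M_j$ count the iterations with $x_t\in(2^{-j},2^{1-j}]$, and let $M_j'$ count those that also have $\Delta_t>2^{-j-1}$. Every valid run has $m_j\le M_j$ and $y_j\le M_j'$. By Lemma~\ref{lem:steps},
\[
\E M_j\le2\beta^22^{-j},\qquad
\E M_j'\le2^{-j}\,4^{j+1}\,\E\sum_t(\Delta_t)_+^2\le2^{j+2}.
\]
Choose $s_j=\beta2^{-j}\ge1$. Then $M_j/s_j+(M_j'+1)s_j$ has expectation at most $7\beta$ for each $j$.

\emph{The calls.} The number of proposals generated explicitly is at most $\#\{t:x_t\le1/\beta\}+\sum_jM_j'$. This has expectation at most $10\beta$, and each walk costs $\OO(\tau)$ queries.

The comparison in iteration $t$ ends once $2^{1-i}<|\Delta_t-x_t|$. Let $\kappa=1/(400\beta^2)$. The probability that $|\Delta_t-x_t|<\kappa$ in some iteration is at most $2\kappa\cdot2\beta^2=1/100$. If this does not happen, the comparisons cost $\Ot(S)\sum_t1/\max(\kappa,|\Delta_t-x_t|)$ in total. Since $x_t$ is uniform, this sum has expectation $\OO(\beta^2\log(1/\kappa))$. The comparisons thus contribute $\Ot(S\beta^2)=\Ot(\beta\tau)$.

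\emph{Conclusion.} By Markov's inequality, there is a $C=\Ot(\beta\tau)$ for which Eq.~\eqref{eq:budget} holds for all valid runs, except with probability $1/100+1/10$ over the fixed randomness. Apply Lemma~\ref{lem:tests} with this $C$. The trajectory ends in $\M$ except with probability $1/25$, and the run contains every accepted walk. The total failure probability is less than $1/5$. Since $b=\OO(\log T)$, Eq.~\eqref{eq:balance} gives the cost in Eq.~\eqref{eq:final}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:depth}]
Every vertex is within distance $2n$ of a marked vertex. By (E3), we may take $\eta_{\max}=2n$, in $G$ and in every contraction of $G$. Run Algorithm~\ref{alg:contract} with $\eta=n^{11/7}T^{-2/7}$. Unless the root of $G/F$ is already marked, apply the preceding proof to $G/F$. The failure probability is at most $1/10+1/5$, and the cost is
\[
\Ot\bigl(n^2\sqrt{T/\eta}+T^{5/6}\eta^{2/3}n^{1/6}\bigr)=\Ot(T^{9/14}n^{17/14}).\qedhere
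\]
\end{proof}

\section{The adjacency matrix model}\label{sec:matrix}

Give each vertex $u$ a port $(u,v)$ for every vertex $v$. Put $h(u,v)=(v,u)$ if $uv$ is an edge, and $h(u,v)=(u,v)$ otherwise. This is our model with $T=N^2$, $r=s$ and $\M=\{t\}$, so Theorem~\ref{thm:short} already gives $\OO(N^{4/3}n^{4/3})$ queries. Since the vertices are now known, quantum search can also shorten the final walk.

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
If $n>N^{1/4}$, the bound $\OO(N^{3/2})$ is enough. It follows from the argument below with $\eta=1$ and no contraction stage replaced by the spanning forest algorithm of Ref.~\cite{DHHM}; that is, in this range we simply use Theorem~\ref{thm:dhhm}, the one exception to the remark opening subsection~1.1. Assume now that $n\le N^{1/4}$. Put $\eta=n^2/\sqrt N\le1$ and $B=N/\eta$. Run Algorithm~\ref{alg:contract}, at a cost of $\OO(n^2N/\sqrt\eta)=\OO(N^{5/4}n)$ queries. With probability at least $9/10$, the resistance is now below $\eta$, and further contractions keep it so.

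Call a port $p$ \emph{live} if $p$ and $h(p)$ lie at different vertices of $G/F$. Repeat the following $20N$ times. Search all $N^2$ ports for a live one using $\OO(N/\sqrt B)$ queries, and contract its edge if one is found. While at least $B$ ports are live, each search succeeds with probability at least $1/2$. There can be at most $N-1$ successes, and the number of live ports never increases. By Markov's inequality, fewer than $B$ ports are live at the end with probability at least $9/10$. This stage costs $\OO(N^2/\sqrt B)=\OO(N^{5/4}n)$ queries.

Finally, run the random walk that follows a uniformly random live port. If a vertex $u$ of $G/F$ has $d_u$ ports, of which $b_u$ are live, a step from $u$ costs $\OO(\sqrt{d_u/b_u})$ expected queries by Theorem~\ref{thm:aa}. Deleting the other ports does not change $\Lap$. By (E2), the expected number of steps from $u$ is at most $b_u\eta$. The expected cost is therefore of order
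\[
\eta\sum_u\sqrt{d_ub_u}\le\eta\sqrt{N^2B}=N^{5/4}n .
\]
Stop the walk at ten times this bound on its expected cost. The total failure probability is at most $3/10$.
\end{proof}

\section{Future directions}

For polylogarithmic distance, the exponent of path finding now lies between $1/2$ and $2/3$. When the whole graph has polylogarithmic depth, it lies between $1/2$ and $9/14$. The main question is whether $\sqrt T\,\mathrm{poly}(n)$ queries suffice, as they do for finding the marked vertex alone.

Our bounds give nothing for some graphs in which both the distance and the resistance are polynomially large. We do not know whether a polynomial speedup is possible whenever the distance is at most $T^{1-\epsilon}$. It would also be useful to control the length of the output. Algorithm~\ref{alg:contract} uses the short path to certify progress, but the path that is finally returned need not resemble it.

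\appendix

\section{Proof of Lemma~\ref{lem:tests}}\label{app:tests}

\emph{Audits.} An \emph{audit} of an ordered list of $L$ tests has two possible outcomes. It either reports that no test in the list is positive, or returns a test that is not negative and is preceded by no positive test.

To \emph{probe} a sublist, apply amplitude amplification to the circuit run on a uniformly random member, and repeat $\OO(\log C)$ times. This costs $\OO(c\sqrt L\log C)$ queries. By Theorem~\ref{thm:aa}, with high probability a probe returns some test whenever the sublist contains a positive one. By the same theorem, each repetition returns a negative test with probability at most $\OO(L)$ times the error of the circuit.

To audit, first probe the whole list. If nothing is returned, report that no test is positive. Otherwise keep the returned test, and consider the block of uncleared tests before it. Probe the first half of this block, rounded up. If a test is returned, keep it in place of the old one. If not, clear that half. The block at least halves each time, so $\OO(\log(2L))$ probes complete the audit.

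\emph{The simulation.} We maintain a tentative run and a clock. The clock is only a scheduling device, and it stands still during calls and audits.
\begin{itemize}
\item If the next action is a call of cost $q_0$, wait $q_0$ time units, then execute it and append its output.
\item If the next action is a test of type $j$, wait $c/s_j$ time units, then append it with the provisional answer no and label it \emph{pending}.
\item Whenever the clock reaches a positive multiple of $cs_j$, audit the pending tests of type $j$. If the audit returns a test, change its answer to yes, delete everything after it, and abandon the current wait. In either case, the remaining tests of type $j$ cease to be pending.
\end{itemize}
Simultaneous events are handled in any fixed order. We output the tentative run once it is complete and has no pending tests. We give up if the clock passes $C$.

The calls cost at most $C$ queries in total. There are at most $C/(cs_j)$ audits of type $j$, each on at most $s_j^2+1$ tests. They cost $C\,\mathrm{polylog}(C)$ queries for each type, which proves the query bound. Only polynomially many calls and probes are made, so with probability at least $99/100$ none of them errs.

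\emph{Termination.} Assume that no error occurs, and imagine that the simulation continues without errors past time $C$. Call a prefix of the tentative run \emph{final} if it is never changed again. Every final prefix is valid. Indeed, a test answered yes was returned by an audit, so it is not negative. A test whose answer stays no is cleared by an audit, so it is not positive.

Consider a moment when the whole tentative run is final and the wait for the next action begins. Time zero is such a moment. The wait is not interrupted, and the new entry is never deleted, because either event would require a change to an earlier entry. If the new entry is a call, or a test whose answer stays no, then its arrival is another such moment. Otherwise it is a test, of type $j$ say, whose answer is changed at the next audit of that type. This happens at most $cs_j$ time units later. The audit deletes all later entries, which again produces such a moment.

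By induction, a final prefix with parameters $q,m_j,y_j$ is reached by time
\[
q+c\sum_j\Bigl(\frac{m_j}{s_j}+y_js_j\Bigr).
\]
By Eq.~\eqref{eq:budget}, this is at most $C-c\sum_js_j$. The final prefixes therefore grow to a complete valid run by that time. Its pending tests are cleared within a further $c\sum_js_j$ time units, so the run is output by time $C$. \qed

\section{Expected number of steps of the guided descent}\label{app:steps}

\begin{proof}[Proof of Lemma~\ref{lem:steps}]
Let $\mu_u=(1+\lambda)d_u$. On unmarked vertices the leaky walk has transition matrix $P(u,v)=A(u,v)/\mu_u$, which is reversible with respect to $\mu$. Since $\Lap_\lambda=\operatorname{diag}(\mu)(I-P)$, we have $(I-P)\Phi=e_r/(\eta\mu_r)$.

Put $\nu(u)=\eta\mu_u/\tau$ and $\sigma(u)=\Pr[Z_0=u]$. Writing $I-P^\tau=\sum_{k<\tau}P^k(I-P)$ and using reversibility,
\begin{equation}\label{eq:source}
\nu(u)\,\bigl((I-P^\tau)\Phi\bigr)(u)=\frac1\tau\sum_{k<\tau}\frac{\mu_uP^k(u,r)}{\mu_r}
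=\frac1\tau\sum_{k<\tau}P^k(r,u)=\sigma(u).
\end{equation}

Below, $u$ and $v$ range over unmarked vertices, and $y$ ranges over all states, including the absorbing ones. Let $Q(u,y)$ be the probability that a $\tau$-step leaky walk from $u$ ends at $y$. One iteration of Algorithm~\ref{alg:descent} moves from $u$ to $y\ne u$ with probability
\[
X(u,y)=Q(u,y)\,(\Phi(u)-\Phi(y))_+ .
\]
We have $\nu(u)Q(u,v)=\nu(v)Q(v,u)$ and $x_+-(-x)_+=x$. Also $\Phi(u)-\Phi(y)\ge0$ when $y$ is absorbing. Together with Eq.~\eqref{eq:source}, these facts give the balance equation
\begin{equation}\label{eq:flux}
\nu(u)\sum_yX(u,y)-\sum_v\nu(v)X(v,u)=\nu(u)\sum_yQ(u,y)(\Phi(u)-\Phi(y))=\sigma(u).
\end{equation}

Let $\widetilde X$ be the transition matrix of $(Z_t)$ on unmarked vertices, including the probability of staying in place. Eq.~\eqref{eq:flux} says that $\nu=\sigma+\nu\widetilde X$. Iterating this identity and using $\nu\ge0$ gives $\nu\ge\sum_{t\ge0}\sigma\widetilde X^t$. Thus the expected number of iterations that start at $u$ is at most $\nu(u)$. The expected total is at most
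\[
\sum_u\nu(u)\le\frac{2H}{\tau}\le2\beta^2 .
\]

A leaky walk of at most $\tau$ steps reaches $\dagger$ with probability at most $\lambda\tau$. By Eq.~\eqref{eq:balance}, the algorithm therefore ends at $\dagger$ with probability at most
\[
\lambda\tau\Bigl(1+\frac{2H}\tau\Bigr)\le4\lambda H=\frac1{25}.
\]

Finally, multiply Eq.~\eqref{eq:flux} by $\Phi(u)$ and sum over $u$. Since $\Phi$ vanishes at absorbing states,
\[
\E\sum_t(\Delta_t)_+^2\le\sum_{u,y}\nu(u)X(u,y)\,(\Phi(u)-\Phi(y))=\sum_u\sigma(u)\Phi(u)\le1 .\qedhere
\]
\end{proof}

\end{document}
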